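\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\tx}{\tilde{\mathbf{x}}}

\begin{document}
\title{A Short Proof for the Strategic Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{strategic Perceptron} of Ahmadi, Beyhaghi, Blum and Naggita learns a linear classifier from agents who will move a distance up to $\alpha$ in order to be accepted. Their main theorem bounds its number of mistakes by $(R+\alpha)^2/\gamma^2$, where $R$ and $\gamma$ are the radius and the margin of the true data. Existing analyses first show that the surrogate points built by the algorithm remain separable. We give a one-paragraph proof without this step: each update stretches the weight vector and then makes an ordinary Perceptron step on the agent's \emph{true} position. The proof gives the optimal bound $R^2/\gamma^2$ for the same algorithm. Similar reasoning covers weighted $\ell_1$ costs. For unknown $\ell_2$ costs, it replaces two nested searches by a single subtraction and removes the logarithmic factor from the bound.
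\end{abstract}

\section{Introduction}

In \emph{strategic classification}, the people being classified know the decision rule and can pay to change the features they present~\cite{BS,HMPW}. A loan applicant just below the cutoff, for instance, may rearrange their accounts without becoming any more creditworthy. An online learner therefore trains on data that its own hypotheses have distorted.

Ahmadi, Beyhaghi, Blum and Naggita~\cite{ABBN} showed that this feedback can make the Perceptron algorithm~\cite{Ros} cycle forever on separable data, and they found a repair. Their algorithm raises the acceptance threshold by the distance $\alpha$ that agents are willing to move, and updates on a \emph{surrogate} of the observed point. Their main theorem~\cite[Theorem~1]{ABBN} says that it makes at most $(R+\alpha)^2|\bw^*|^2$ mistakes if the true points have length at most $R$ and are separated by $\bw^*$ with margin $1/|\bw^*|$. We give a simpler proof of this theorem.

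\paragraph{Our Techniques and Results}
The difficulty in the original proof is a mutual dependence. The surrogates are separated by $\bw^*$ provided the current vector $\bw$ satisfies $\bw^T\bw^*\ge0$, and this inequality holds provided the earlier surrogates were separated. The two statements are proved together by a three-part induction, with cases for the label and the position of the agent. A second lemma determines the sign of each surrogate against $\bw$, and then the classical Perceptron argument is run on the surrogates.

We describe $\bw$ by the true points instead. On a mistake, the surrogate is either the true point $\bz$ or its orthogonal projection onto $\bw^\perp$. Projecting discards a multiple of $\bw$ that would have been subtracted from $\bw$. So, for an agent with label $y$, the update is
\[
\bw\leftarrow c\,\bw+y\bz\qquad\text{for some }c\ge1 .
\]
The learner need not know $c$ or $\bz$. It follows that $\bw$ is a sum of signed true points with coefficients at least $1$, and the margin hypothesis applies to this sum directly. The target $\bw^*$ appears only in the last line of the proof. We need no separability lemma for surrogates, no sign invariant, and no estimate of how far an agent moved.

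The results are as follows.
\begin{itemize}
\item[-] For known $\ell_2$ costs, the algorithm of~\cite{ABBN}, unchanged, makes at most $R^2|\bw^*|^2$ mistakes. This implies their main theorem and is optimal for every $\alpha$. See Theorem~\ref{thm:l2}.
\item[-] For known weighted $\ell_1$ costs, comparing $\bw$ with the true points gives a short proof of their Theorem~2. See Theorem~\ref{thm:l1}.
\item[-] For unknown $\ell_2$ costs, one extra instruction gives at most $3R^2|\bw^*|^2$ mistakes. Their Theorem~3 obtains $O(R^2|\bw^*|^2\log(R|\bw^*|))$ with a different algorithm, a binary search for $\alpha$ that is wrapped in a doubling search when the margin is unknown. See Theorem~\ref{thm:unknown}, and Corollary~\ref{cor:different} for agents whose costs differ.
\end{itemize}

\paragraph{Related Work}
The model, Algorithms~\ref{alg:l2} and~\ref{alg:l1}, and the description of best responses come from~\cite{ABBN}. So does the idea that a rejected point with positive score exposes an overestimate of $\alpha$. Our last step, like theirs, is the argument of Block~\cite{Block} and Novikoff~\cite{Nov}. Writing the weight vector as a combination of examples is also classical~\cite{ABR}.

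The closest later work is by Shen, Ho-Nguyen, Giang-Tran and K{\i}l{\i}n\c{c}-Karzan~\cite{SHGK}, who extend the strategic Perceptron to general norms using online convex optimization. Their analysis also rests on a condition that keeps the surrogates, which they call proxy data, separable. Their formula for the proxy point specializes in the Euclidean case to the projection above, so that formula is not new. Our contribution is to read it as a rescaling of $\bw$, which makes the separability step unnecessary. They also introduce projection of the weight vector onto a cone and use it to improve the bounds of~\cite{ABBN}. We treat the $\ell_1$ correction step in that way, and claim no novelty for the resulting bound. We have not found the bounds of Theorems~\ref{thm:l2} and~\ref{thm:unknown} in earlier work.

Ahmadi, Blum and Yang~\cite{ABY} and Balcan and Beyhaghi~\cite{BB} handle inseparable data with other algorithms, which update on examples known to be unmanipulated. The latter work assumes a distribution on the true points.

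\paragraph{Organization of the Paper.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:l2} contains the entire proof of the main theorem. Sections~\ref{sec:l1}, \ref{sec:unknown} and~\ref{sec:different} treat weighted $\ell_1$ costs, unknown costs and different costs. Section~\ref{sec:conclusion} discusses the limits of the argument.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}
In round $t$ the learner announces a classifier, and an agent arrives with true position $\bz_t\in\mathbb{R}^d$ and label $y_t\in\{-1,+1\}$. We call a point \emph{accepted} if it is classified as positive. If the agent can reach an accepted point at cost at most $1$, it presents a cheapest such point $\bx_t$. Otherwise it presents $\bx_t=\bz_t$. The learner classifies $\bx_t$ and is then told $y_t$. We drop the index $t$ when discussing a single round.

Write $|\cdot|$ for the Euclidean norm. Moving from $\bz$ to $\bx$ costs $|\bx-\bz|/\alpha$ in the $\ell_2$ setting, and $\sum_j|x_j-z_j|/\alpha_j$ in the weighted $\ell_1$ setting. The \emph{budgets} $\alpha$ and $\alpha_j$ are nonnegative, and a zero budget forbids the corresponding movement. As in~\cite{ABBN}, we assume that for some $R$ and $\bw^*$,
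\begin{equation}\label{eq:margin}
|\bz_t|\le R\qquad\text{and}\qquad y_t\bz_t^T\bw^*\ge1\qquad\text{for all }t.
\end{equation}
The margin is $\gamma=1/|\bw^*|$.

\subsection{Non-Strategic Setting and the Perceptron Algorithm}
The classical algorithm starts at $\bw=\bo$, accepts $\bz$ when $\bz^T\bw\ge0$, and adds $y\bz$ to $\bw$ on a mistake. It makes at most $R^2|\bw^*|^2$ mistakes~\cite{Block,Nov}. We do not assume this result. It is the case $\alpha=0$ of the next section.

\section{Known $\ell_2$ Costs}\label{sec:l2}

\paragraph{Overview of Algorithm~\ref{alg:l2}.}
This is Algorithm~2 of~\cite{ABBN}. Whenever $\bw=\bo$, everyone is accepted and nobody moves. Otherwise we write $\bu=\bw/|\bw|$, and the algorithm accepts the halfspace $\bx^T\bu\ge\alpha$. We call the hyperplane $\bx^T\bu=\alpha$ the \emph{boundary}. For $\bw=\bo$ the boundary is empty.

\begin{definition}[surrogate]\label{def:surrogate}
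Let $\tx=\bx-\alpha\bu$ if $y=-1$ and $\bx$ is on the boundary, and let $\tx=\bx$ otherwise.
\end{definition}

\begin{algorithm}[ht]
$\bw\leftarrow\bo$\;
\For{$t=1,2,\dots$}{
  accept $\bx_t$ if and only if $\bx_t^T\bw\ge\alpha|\bw|$\;
  \lIf{this was a mistake}{$\bw\leftarrow\bw+y_t\tx_t$}
}
\caption{The strategic Perceptron of~\cite{ABBN}, $\ell_2$ costs}\label{alg:l2}
\end{algorithm}

\begin{observation}[best response]\label{obs:response}
The shortest path into the accepted halfspace from a point $\bz$ outside it runs along $\bu$ and has length $\alpha-\bz^T\bu$. So an agent who moves goes parallel to $\bw$ and stops on the boundary, and an agent ends up accepted exactly when $\bz^T\bw\ge0$.
\end{observation}

The following lemma does not use separability.

\begin{lemma}\label{lem:main}
After $M$ mistakes, $|\bw|^2\le MR^2$ and $\bw=\sum_t c_ty_t\bz_t$, where the sum is over the $M$ mistakes and every $c_t\ge1$.
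\end{lemma}

\begin{proof}
Consider a mistake. By Observation~\ref{obs:response}, $y\bz^T\bw\le0$. If $\bx$ is off the boundary, then $\tx=\bx=\bz$. If $\bx$ is on the boundary, it was accepted, so $y=-1$ and $\tx=\bx-\alpha\bu$. This vector is orthogonal to $\bw$ and differs from $\bz$ by a multiple of $\bw$, so it is the orthogonal projection $\bz-(\bz^T\bw/|\bw|^2)\bw$. In both cases $|\tx|\le R$ and $y\tx^T\bw\le0$. Hence the new vector $\bw'=\bw+y\tx$ satisfies
\begin{equation}\label{eq:step}
|\bw'|^2\le|\bw|^2+R^2\qquad\text{and}\qquad \bw'=c\,\bw+y\bz\quad\text{with }c\ge1,
\end{equation}
where $c=1$ in the first case and $c=1-y\bz^T\bw/|\bw|^2$ in the second. Iterating~\eqref{eq:step} from $\bw=\bo$ gives the lemma.
\end{proof}

\begin{theorem}\label{thm:l2}
Under~\eqref{eq:margin}, for every $\alpha\ge0$, Algorithm~\ref{alg:l2} makes at most $R^2|\bw^*|^2$ mistakes. In particular, it makes at most $(R+\alpha)^2|\bw^*|^2$.
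\end{theorem}

\begin{proof}
After $M$ mistakes, Lemma~\ref{lem:main} gives
\[
M\le\sum_t c_t\,y_t\bz_t^T\bw^*=\bw^T\bw^*\le R\sqrt M\,|\bw^*|.\qedhere
\]
\end{proof}

The usual lower bound shows that no deterministic learner has a better guarantee, whatever $\alpha$ is. Present the scaled coordinate vectors $\bz_t=R\be_t$ for $t=1,\dots,d$, and label each one against the learner's prediction. Then $\bw^*=R^{-1}\sum_ty_t\be_t$ satisfies~\eqref{eq:margin}, and the number of mistakes is $d=R^2|\bw^*|^2$.

\section{Known Weighted $\ell_1$ Costs}\label{sec:l1}

In this section, inequalities between vectors are coordinatewise, $(\cdot)_+$ replaces negative coordinates by zero, and $\alpha=\max_j\alpha_j$. As in~\cite{ABBN}, we assume $\bw^*\ge\bo$. We again compare $\bw$ with the true points, this time by showing that it dominates their signed sum.

\paragraph{Overview of Algorithm~\ref{alg:l1}.}
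This is Algorithm~3 of~\cite{ABBN} as it is analyzed there: correction and tie-breaking follow each mistake, and $\eta$ has the value chosen in their proof. These two steps keep $\bw$ nonnegative and single out one direction of movement $\be_i$. The boundary is now $\bx^T\bw=\alpha_iw_i$, and is again empty for $\bw=\bo$.

\begin{definition}[surrogate for weighted $\ell_1$ costs]
Let $\tx=\bx-\alpha_i\be_i$ if $y=-1$ and $\bx$ is on the boundary, and let $\tx=\bx$ otherwise.
\end{definition}

\begin{algorithm}[ht]
$\bw\leftarrow\bo$, $i\leftarrow1$\;
\For{$t=1,2,\dots$}{
  accept $\bx_t$ if and only if $\bx_t^T\bw\ge\alpha_iw_i$\;
  \If{this was a mistake}{
    $\eta\leftarrow1/(4|\bw|+8(R+\alpha)+2)$\;
    $\bv\leftarrow(\bw+y_t\tx_t)_+$\tcp*{correction}
    $i\leftarrow$ an index $j$ maximizing $\alpha_jv_j$\;
    $\bw\leftarrow\bv+\eta\be_i$\tcp*{tie-breaking}
  }
}
\caption{The strategic Perceptron of~\cite{ABBN}, weighted $\ell_1$ costs}\label{alg:l1}
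\end{algorithm}

\begin{observation}[best response]\label{obs:l1}
One unit of cost spent on increasing coordinate $j$ raises $\bx^T\bw$ by $\alpha_jw_j\ge0$. By tie-breaking, either $i$ is the unique maximizer of this quantity, or it is zero for all $j$ and nobody moves. So an agent who moves goes at most $\alpha_i$ along $\be_i$ and stops on the boundary, and an agent ends up accepted exactly when $\bz^T\bw\ge0$.
\end{observation}

\begin{theorem}\label{thm:l1}
Under~\eqref{eq:margin} with $\bw^*\ge\bo$, Algorithm~\ref{alg:l1} makes at most $(1+(R+\alpha)^2)|\bw^*|^2$ mistakes.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:l1}, a mistake off the boundary has $\tx=\bz$ and $y\tx^T\bw\le0$. A mistake on the boundary has $y=-1$, $\tx^T\bw=0$, and $\tx=\bz-\beta\be_i$ with $0\le\beta\le\alpha$. In both cases $y\tx\ge y\bz$. Correction and tie-breaking only increase coordinates, so $\bw\ge\sum_ty_t\bz_t$, summed over the mistakes so far.

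In both cases we also have $|\tx|\le R+\alpha$. Zeroing coordinates does not lengthen a vector, so $|\bv|^2\le|\bw|^2+(R+\alpha)^2$. Tie-breaking adds at most $\eta(2|\bv|+\eta)\le1$ to the squared length, because $|\bv|\le|\bw|+R+\alpha$ and $\eta\le1/2$. After $M$ mistakes, therefore,
\[
M\le\sum_ty_t\bz_t^T\bw^*\le\bw^T\bw^*\le\sqrt{M(1+(R+\alpha)^2)}\;|\bw^*|.\qedhere
\]
\end{proof}

This implies the bound $(1+(d+1)(R+\alpha)^2)|\bw^*|^2$ of~\cite[Theorem~2]{ABBN}.

\section{Unknown Costs}\label{sec:unknown}

We return to $\ell_2$ costs, and suppose the learner knows only an upper bound $\theta_1$ on $\alpha$. In~\cite{ABBN} the learner knows $R$ and it is assumed that $\alpha\le R$, so in their setting we may take $\theta_1=R$.

\paragraph{Overview of Algorithm~\ref{alg:unknown}.}
In round $t$ we use a threshold $\theta_t$ in place of $\alpha$ in Algorithm~\ref{alg:l2}, including in its boundary and its surrogate. If the threshold is too high, a positive agent may be rejected although $\bz^T\bu>0$. Such an agent has not moved, so the learner sees $\bz^T\bu$ and can lower the threshold by that amount. The algorithm never restarts and does not use $\gamma$.

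\begin{definition}[excess]
If a positive agent is rejected in round $t$, let $s_t=\max\{0,\bx_t^T\bu\}$, with $\bu$ taken before the update. In all other rounds let $s_t=0$.
\end{definition}

\begin{algorithm}[ht]
$\bw\leftarrow\bo$\;
\For{$t=1,2,\dots$}{
  play one round of Algorithm~\ref{alg:l2} with $\theta_t$ in place of $\alpha$\;
  $\theta_{t+1}\leftarrow\theta_t-s_t$\;
}
\caption{Strategic Perceptron with a decreasing threshold}\label{alg:unknown}
\end{algorithm}

For use in Section~\ref{sec:different}, the next two statements allow agent $t$ to have its own $\ell_2$ budget $\alpha_t$.

\begin{observation}[size of the excess]\label{obs:excess}
As in Observation~\ref{obs:response}, an agent who moves goes parallel to $\bw$ and stops on the boundary. For $\bw\ne\bo$, agent $t$ ends up accepted exactly when $\bz_t^T\bu\ge\theta_t-\alpha_t$. Since rejected agents do not move, $\theta_t\ge\alpha_t$ implies $s_t\le\theta_t-\alpha_t$.
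\end{observation}

\begin{lemma}\label{lem:excess}
Run Algorithm~\ref{alg:l2} with any thresholds $\theta_t\ge\alpha_t$. Under~\eqref{eq:margin}, at all times the number of mistakes $M$ and the total excess $S=\sum_ts_t$ satisfy $\gamma M\le R\sqrt M+S$.
\end{lemma}

\begin{proof}
A mistake with $s_t=0$ has $y\bz^T\bw\le0$. This follows from Observation~\ref{obs:excess} if $y=-1$, and from the definition of $s_t$ if $y=+1$. The proof of~\eqref{eq:step} then applies with $\theta_t$ in place of $\alpha$. A mistake with $s_t>0$ adds $\bz$ to $\bw$. We split this into adding $\bz-s_t\bu$, which is the projection of $\bz$ onto $\bw^\perp$, and then adding $s_t\bu$.

Thus every update has the form $c\,\bw+y\bz$ with $c\ge1$, which gives $M\le\bw^T\bw^*\le|\bw|/\gamma$ as before. Also, every update first raises $|\bw|^2$ by at most $R^2$ and then moves $\bw$ a distance $s_t$. Since
\[
(R\sqrt M+S)^2+R^2\le(R\sqrt{M+1}+S)^2,
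\]
the inequality $|\bw|\le R\sqrt M+S$, which holds initially, is preserved.
\end{proof}

\begin{theorem}\label{thm:unknown}
Under~\eqref{eq:margin}, Algorithm~\ref{alg:unknown} started at $\theta_1\ge\alpha$ makes at most
\[
R^2|\bw^*|^2+2(\theta_1-\alpha)|\bw^*|
\]
mistakes. For $\theta_1=R$ this is at most $3R^2|\bw^*|^2$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:excess}, $\theta_t\ge\alpha$ implies $\theta_{t+1}\ge\alpha$. So the threshold never drops below $\alpha$, and its total decrease $S$ is at most $\theta_1-\alpha$. By Lemma~\ref{lem:excess} and the AM--GM inequality,
\[
\gamma M\le R\sqrt M+S\le\frac{\gamma M}{2}+\frac{R^2}{2\gamma}+\theta_1-\alpha .
\]
Solving for $M$ gives the first claim. The second follows because~\eqref{eq:margin} forces $R|\bw^*|\ge1$.
\end{proof}

\section{Different Costs}\label{sec:different}

Suppose the $\ell_2$ budgets $\alpha_t$ vary within a known interval $[\alpha_{\min},\alpha_{\max}]$ of length $\delta$. Corollary~1 of~\cite{ABBN} handles $\delta\le\gamma/2$ using the threshold $\alpha_{\min}$. With the other endpoint, Lemma~\ref{lem:excess} applies directly.

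\begin{corollary}\label{cor:different}
Under~\eqref{eq:margin}, if $\delta<\gamma$, then Algorithm~\ref{alg:l2} with threshold $\alpha_{\max}$ makes at most $R^2/(\gamma-\delta)^2$ mistakes. For $\delta\le\gamma/2$ this is at most $4R^2|\bw^*|^2$.
\end{corollary}

\begin{proof}
Observation~\ref{obs:excess} gives $S\le\delta M$, so $(\gamma-\delta)M\le R\sqrt M$ by Lemma~\ref{lem:excess}.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusion}

With $\ell_2$ costs, the strategic Perceptron is the classical Perceptron on the true data, except that its weight vector is sometimes stretched before an update. Stretching gives more weight to past examples, which does no harm when $\bw^*$ classifies all of them correctly.

Because Lemma~\ref{lem:main} holds without separability, it also explains how one outlier can defeat the algorithm. In Example~3 of~\cite{ABBN}, two of the four updates in each cycle have $c=2$, so the coefficient of the single outlier quadruples in every cycle. Can the coefficients $c_t$ be controlled by a variant of the algorithm, so as to give the hinge-loss bound asked for there?

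We have not treated two other settings considered in~\cite{ABBN}: targets that do not pass through the origin, which they reduce to the case studied here, and unknown weighted $\ell_1$ costs, which they leave open in general. It would be interesting to know whether decreasing thresholds help in the latter, where the learner does not know the direction of movement.

\end{document}
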